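# Every Continuous Formulation of Inverse Kinematics Has Spurious Local Minima for Almost Every Dexterous Revolute Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical inverse kinematics (IK) solvers get stuck in local minima, and this has motivated many changes of variables and cost function. We show that, for almost every dexterous serial revolute arm, no continuous reformulation removes the difficulty. A formulation may use any locally compact metric search space and any continuous cost with compact sublevel sets, provided that its global minimizers decode continuously to IK solutions. Fix any number $n\ge 6$ of joints, with any limits on all but the last. We prove that for almost every design that reaches all orientations over an open set of wrist positions, every formulation valid on the workspace has spurious local minima for an open set of reachable goals. We also give an exact criterion for the existence of a formulation without traps, that is, without suboptimal basins enclosed by a cost barrier. In the absence of joint limits, offset-free anthropomorphic arms satisfy the criterion and the UR10 does not. An open set of non-dexterous six-joint arms, each with at most two solutions per pose, also satisfies it. Thus neither genericity nor dexterity can be dropped.

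## I. Introduction

A numerical IK solver minimizes a cost whose global minimizers describe configurations that reach a given goal. When the cost has other local minima, success depends on the initial guess. Much research therefore looks for better variables in which to pose the problem.

Marić et al. [1] replace joint angles by points attached to the robot and minimize the error in a partial distance matrix. Their solver often succeeds where angle-based solvers do not, but its performance depends strongly on the robot. So does that of their angle-based baseline. Without joint limits, the baseline has a reported success rate of 100% on three arms with spherical wrists, while on the UR10 every tested method fails on at least 5% of the goals. This raises a basic question. Are such failures defects of the formulation, or can a robot force local minima on every formulation?

In this paper we show that it can, and that almost every dexterous arm does. We consider all continuous costs with compact sublevel sets whose global minimizers can be continuously converted to IK solutions. A *trap* is a suboptimal basin enclosed by a cost barrier. Our contributions are the following:

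1. we characterize the robots and goal sets that admit a trap-free formulation (Proposition 1);
2. we prove that almost every dexterous serial revolute arm with an unlimited last joint admits none on its workspace, however redundant it is (Theorem 1);
3. for almost every six-joint arm without joint limits, we show that traps are forced at almost every dexterous position (Theorem 2), whereas a seventh joint can remove them from part of the workspace (Proposition 3); and
4. without joint limits, we settle the question for the nominal geometries of the four commercial arms in [1], and construct an open set of non-dexterous arms that are trap-free (Propositions 2, 4 and 5).

An arm can therefore have any two of the following properties, but not all three: it is robustly dexterous, it has a trap-free formulation on its workspace, and the existence or absence of such a formulation is unaffected by small changes in its geometry.

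Section II reviews related work, and Section III gives definitions. Section IV derives the criterion. Section V proves the main theorems, Section VI treats particular robots, and Section VII discusses limitations.

## II. Related Work

### A. Inverse Kinematics

Gottlieb [3] and Baker and Wampler [4] showed that a revolute arm has no continuous IK *function* covering all orientations; see [5] for a survey. Elias and Wen [6] use the hairy ball theorem to obtain a related obstruction for redundancy parametrizations. We use the same topological fact. However, these results do not imply that local minima exist, because a cost may have many global minimizers. The arms of Proposition 2 have no continuous IK function, yet they have a trap-free formulation.

Burdick [7] described how the components of the solution set of a redundant arm change with the goal. For nonredundant arms, it is well known that a path inside the workspace may be impossible to follow [8]. Elias and Wen [9] exhibit such paths for several commercial arms. We prove that they exist for almost every dexterous arm, whatever its redundancy, and that they constrain every formulation.

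An arm is *cuspidal* if it can move between two solutions without meeting a singularity. Numerical evidence has suggested that almost every six-joint arm is cuspidal [9], [10]. Proposition 5 gives an open set of exceptions.

### B. Distance Geometry and Optimization Landscapes

Distance-geometric IK has been solved by Riemannian optimization [1] and by convex iteration [2]. The cost in [1] is an instance of the squared stress, which can have spurious minima even on complete graphs [11], [12]. For complete and exact data, one extra dimension removes them [13].

Levin, Kileel and Boumal [14] show that a given parametrization preserves local minima for all costs exactly when it is an open map. Christof [15] derives spurious minima of the squared loss from non-unique best approximations. Our criterion is in the spirit of these results, but it ranges over all costs and search spaces for a given robot. The condition that appears is a form of the quasi-interior property from continuum theory [16].

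## III. Background

### A. Kinematic Model

Let $G=\mathrm{SE}(3)$. Let $R_z(\theta)\in G$ be rotation about the $z$-axis, $H$ the group of these rotations, and $\zeta$ its generator. Consider a serial arm with $n\ge6$ revolute joints, and put $m=n-1$. Its *design* is the list of link transformations $(A_1,\dots,A_m)\in G^m$. "Almost every design" refers to Haar measure.

Each of the first $m$ joints ranges over the circle or over a fixed closed arc. We write $\mathcal C$ for the product of these ranges. The last joint is unlimited. Its frame is
$$E(\Theta)=R_z(\theta_1)A_1\cdots R_z(\theta_m)A_m,\qquad \Theta\in\mathcal C,$$
and the end-effector pose is $E(\Theta)R_z(\theta_n)$.

As in [1], a goal specifies a point on the last axis, which we call the wrist point, and the direction of that axis. Thus
$$\mathcal T=\mathbb R^3\times S^2,\qquad \pi:G\to\mathcal T,\quad \pi(R,p)=(p,Re_3),\qquad F=\pi\circ E .$$
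Solutions for a full pose $g$ correspond one-to-one to solutions of $F(\Theta)=\pi(g)$. We write
$$W=F(\mathcal C),\qquad M=E(\mathcal C),\qquad M_w=M\cap\pi^{-1}(w).$$

A position $p$ is *dexterous* if $\{p\}\times S^2\subset W$. The arm is *dexterous* if such positions fill an open ball.

The map $\pi$ is a circle bundle. Over $\{p\}\times S^2$ it is the unit tangent bundle of the sphere, so its Euler number there is $\pm2$.

We identify oriented joint axes with the twists
$$\mathcal L=\{(\omega,v):\|\omega\|=1,\ \omega\cdot v=0\},$$
which form a four-dimensional manifold. The form $\omega\cdot v$ has signature $(3,3)$, so it does not vanish on any four-dimensional subspace. Hence
$$\dim(\mathcal L\cap V)\le2\quad\text{for every linear subspace }V\text{ with }\dim V\le4. \tag{1}$$

### B. Formulations and Traps

**Definition 1 (Formulation).** A *formulation* on a compact goal set $\mathcal G\subset W$ consists of a locally compact metric space $X$, a continuous cost $\phi:X\times\mathcal G\to\mathbb R$ with compact sublevel sets, and a continuous *decoder*
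$$\rho:\mathcal O\to\mathcal C,\qquad \mathcal O=\{(x,w):x\text{ minimizes }\phi(\cdot,w)\},$$
such that $F(\rho(x,w))=w$.

The cost need not be smooth or efficiently computable, and it may be tailored to the robot. It may use any number of auxiliary variables, and it may represent only some of the solutions. The definition includes pose-error costs in joint angles. It also includes the cost of [1] on centred point sets, when its zeros correspond to configurations as in [1, Proposition 1].

**Definition 2 (Trap).** A *trap* at $w$ is a nonempty, relatively compact open set $U\subset X$ such that
$$\min_X\phi(\cdot,w)<\min_{\overline U}\phi(\cdot,w)<\min_{\partial U}\phi(\cdot,w), \tag{2}$$
where $\min\emptyset=+\infty$. A formulation is *trap-free* if it has no trap at any goal.

A trap contains a local minimizer that is not global. No continuous descent path starting near that minimizer can leave $U$. The three terms in (2) are continuous in $w$, so the goals at which a formulation has a trap form an open subset of $\mathcal G$. Continuity of the first term also shows that $\mathcal O$ is compact.

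### C. Semialgebraic Sets

The sets built from $\mathcal C$, $E$ and $F$ are semialgebraic. We use the following standard facts [17].

- A semialgebraic set is a finite disjoint union of semialgebraic analytic manifolds, called strata.
- In a manifold of dimension $d$, its boundary has dimension at most $d-1$. Outside a set of dimension at most $d-2$, that boundary is locally an analytic hypersurface.
- A compact semialgebraic set has a triangulation compatible with finitely many given semialgebraic subsets.
- A continuous semialgebraic map is trivial over each piece of some finite semialgebraic partition of its target. In particular, a map from a set of dimension $a$ to a manifold of dimension $b$ has almost all fibres of dimension at most $a-b$.

Sets of negative dimension are empty.

## IV. Trap-Free Formulations

We first reduce the existence of a trap-free formulation to a property of the robot. For $Z\subset\mathcal C$, write $Z_w=Z\cap F^{-1}(w)$.

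**Definition 3 (Persistent set).** A compact set $Z\subset\mathcal C$ with $F(Z)=\mathcal G$ is *persistent over* $\mathcal G$ if it has the following property. Whenever $K$ is a nonempty open and closed subset of a fibre $Z_w$, and $V$ is a neighbourhood of $K$ in $Z$, the set $F(V)$ is a neighbourhood of $w$ in $\mathcal G$.

Informally, no isolated group of solutions in $Z$ disappears when the goal moves within $\mathcal G$.

**Proposition 1 (Criterion).** *If there is a trap-free formulation on a compact set $\mathcal G\subset W$, then there is a persistent set over $\mathcal G$. The converse holds when $\mathcal G$ is also connected and semialgebraic.*

*Proof.* *Necessity:* Put $Z=\rho(\mathcal O)$, and let $w,K,V$ be as in Definition 3. The global minimizers at $w$ that decode into $K$ form a nonempty compact set $\widetilde K$. This set is open and closed among all global minimizers at $w$. Choose a relatively compact open set $U\supset\widetilde K$ whose closure contains no other global minimizer at $w$.

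The second inequality of (2) holds at $w$, and hence at every nearby $w'$. Since $U$ is not a trap, $\overline U$ contains a global minimizer $x'$ for $w'$. As $w'\to w$, such points can accumulate only in $\widetilde K$. Continuity of $\rho$ gives $\rho(x',w')\in V$ for all $w'$ close enough to $w$. Thus $w'\in F(V)$.

*Sufficiency:* A triangulation gives $\mathcal G$ a geodesic metric $d$ that induces its topology. For a persistent set $Z$, take
$$X=Z,\qquad \phi(\Theta,w)=d(F(\Theta),w),\qquad\rho(\Theta,w)=\Theta. \tag{3}$$
Suppose that $U$ is a trap at $w$. Let $\Theta$ minimize the cost on $\overline U$, and put $w_1=F(\Theta)\ne w$. The cost is constant on $Z_{w_1}$, so this fibre misses $\partial U$. Therefore $Z_{w_1}\cap U$ is nonempty, open and closed in $Z_{w_1}$. By persistence, $F(U)$ is a neighbourhood of $w_1$. It then contains goals closer to $w$ than $w_1$ is, which contradicts the choice of $\Theta$. ∎

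The proof applies equally to full pose goals, and existence is the same question for both kinds of goal. If $Z$ is persistent over $\mathcal G$, then $Z\times S^1$ is persistent over $\pi^{-1}(\mathcal G)$, because $\pi$ is locally trivial. Conversely, forgetting $\theta_n$ preserves persistence, because $\pi$ is open.

**Definition 4 (Blocked set).** A compact connected set $\Lambda\subset W$ is *blocked* if $F^{-1}(\Lambda)$ is the disjoint union of two compact sets, neither of which maps onto $\Lambda$.

Every goal on a blocked path is reachable, but no continuous joint motion follows the whole path.

**Corollary 1.** *If $\mathcal G$ contains a blocked set $\Lambda$, then every formulation on $\mathcal G$ has a trap at some goal in $\Lambda$.*

*Proof.* Otherwise the restriction to $\Lambda$ is trap-free, and there is a persistent set $Z$ over $\Lambda$. The given splitting divides $Z$ into two parts, each open and closed in $Z$. The image of each part is closed by compactness, open by persistence, and different from $\Lambda$. Both images are therefore empty, which is impossible. ∎

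## V. Generic Manipulators

We now state the main result.

**Theorem 1 (Traps are unavoidable).** *Fix $n\ge6$ and the ranges of the first $n-1$ joints, and let the last joint be unlimited. For almost every design, if the arm is dexterous, then there is a goal $w^*\in\partial W$ such that every neighbourhood of $w^*$ contains a blocked path lying in the interior of $W$.*

*Consequently, every formulation on $W$ has a trap at each goal of some nonempty open subset of $\operatorname{int}W$.*

A redundant arm has large solution sets inside its workspace, so we work on the boundary. Lemma 1 shows that the frame of the last joint is unique at most boundary goals. Lemmas 2 and 3 show that it has only finitely many values outside a very small set. If the unique frames fitted together continuously, they would contradict the hairy ball theorem. A point where they fail to fit yields a blocked path.

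Write $M=M_0A_m$. The compact set $M_0$ does not depend on $A_m$.

### A. Uniqueness on the Boundary

**Lemma 1.** *For every $A_1,\dots,A_{m-1}$ and almost every $A_m$, the set*
$$Y_1=\{w\in\partial W:|M_w|\ge2\}$$
*has dimension at most three.*

*Proof.* Consider the closed semialgebraic set
$$\mathcal W=\{(B,g)\in G\times G:g\in M_0BH\}.$$
Let $D$ consist of the points of $\partial\mathcal W$ at which $g\in M_0BR_z(\theta)$ for two different angles $\theta$. We claim that $\dim D\le10$. If not, $D$ contains an open piece $D'$ of $\partial\mathcal W$ that is an analytic hypersurface.

Near each point of $D'$, at least one side of $D'$ lies outside $\mathcal W$. Every smooth curve in $\mathcal W$ through that point is therefore tangent to $D'$. Suppose that $g=xBR_z(\theta)$ with $x\in M_0$. Varying $B$ and $\theta$ with $x$ fixed gives the left-trivialized tangent vectors
$$(b,\operatorname{Ad}_{R_z(-\theta)}b)\quad(b\in\mathfrak{se}(3)),\qquad(0,\zeta).$$
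A nonzero conormal $(\mu,\xi)$ of $D'$ must satisfy
$$\mu=-\xi\circ\operatorname{Ad}_{R_z(-\theta)},\qquad\xi(\zeta)=0,\qquad \xi\neq0.$$

This holds for two angles, so $\xi$ is invariant under a nontrivial rotation about the $z$-axis. The invariant covectors are spanned by $\omega_3$ and $v_3$. Since $\xi(\zeta)=0$, we may scale so that $\xi=v_3$ and $\mu=-v_3$. Hence the tangent spaces of $D'$ are the kernels of the one-form
$$\nu=z_g\cdot dp_g-z_B\cdot dp_B,$$
where $(p_g,z_g)=\pi(g)$ and $(p_B,z_B)=\pi(B)$.

This forces $\nu\wedge d\nu=0$ at the points of $D'$. But $\nu$ is left-invariant. With $B$ fixed, $\nu\wedge d\nu$ at $g=I$ equals
$$dp_3\wedge(dz_1\wedge dp_1+dz_2\wedge dp_2)\ne0.$$
This proves the claim.

For almost every $B=A_m$, the corresponding slice of $D$ has dimension at most four. It contains $\pi^{-1}(Y_1)$, so $\dim Y_1\le3$. ∎

### B. Circles on the Boundary

Next we show that $\partial M_0$ contains few arcs of the form $g\exp(s\ell)$ with $\ell\in\mathcal L$. As in the classical flecnode test for lines on a surface, it suffices to examine contact up to third order.

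Let $Q\subset\mathbb{CP}^5$ be the quadric $\omega\cdot v=0$. For $k\ge5$, let $\mathcal S_k\subset Q^k$ consist of the tuples $x=(\ell_1,\dots,\ell_k)$ that span at most five dimensions. Define
$$E_x(t)=\exp(t_1\ell_1)\cdots\exp(t_k\ell_k)$$
in the complexification of $G$. The choice of representatives $\ell_i$ only rescales $t$.

Call $x$ a *fold* if $dE_x(0)$ has rank five and the second derivative, viewed as a quadratic form from its kernel to its cokernel, is nondegenerate. The critical values arising near $t=0$ then form a smooth hypersurface germ $\{f_x=0\}$ through the identity. For $k=5$, this germ is simply the image of $E_x$. Call the fold *tame* if
$$K_x=\{\ell\in Q:f_x(\exp s\ell)=O(s^4)\}$$
has dimension at most one.

**Lemma 2.** *The tame folds form a Zariski open subset of $\mathcal S_k$, and its complement has dimension at most $3k+4$.*

*Proof.* *Irreducibility:* Consider the tuples $(\xi,\ell_1,\dots,\ell_k)$, where $\xi$ is a hyperplane and each $\ell_i$ lies in $Q\cap\xi$. Every hyperplane section of $Q$ is an irreducible threefold. This projective variety therefore maps onto the dual $\mathbb{CP}^5$ with irreducible fibres of dimension $3k$, and so it is irreducible. Its image $\mathcal S_k$ is irreducible of dimension at most $3k+5$.

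*Openness:* Use exponential coordinates $y_1,\dots,y_6$ on the group. The Taylor coefficients of $E_x$ are polynomial in $x$. Where a $5\times5$ minor of $dE_x(0)$ is nonzero, we may relabel and take $y_1,\dots,y_5$ together with $k-5$ of the $t_i$ as source coordinates. The fold condition says that the Hessian of $y_6$ in these last variables is invertible. Solving the critical equations expresses the hypersurface as $y_6=h_x(y_1,\dots,y_5)$.

Computing the Taylor coefficients of $h_x$ requires division only by these two determinants. Thus $K_x$ is cut out of $Q$ by three forms whose coefficients are locally regular in $x$. Fibre dimension is upper semicontinuous in a projective family, so tameness is Zariski open.

*An example:* It remains to find one tame fold for each $k$. Let the first three twists be translation along $e_3$, rotation about the $z$-axis, and translation along $e_1$. Translations belong to $Q$. Put $b=(0,1,1)$. Let the other $k-3$ twists be rotations about lines through the point $e_1$, with directions
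$$a_j=\cos\alpha_j\,e_1+\sin\alpha_j\,b/\sqrt2,\qquad0=\alpha_4<\dots<\alpha_k=\pi/2 .$$

For a motion near the identity, let $p$ be the image of the point $e_1$ and let $R$ be the rotational part. Along $E_x$, the variables $t_1,t_2,1+t_3$ are cylindrical coordinates of $p$. The rotation $R'=R_z(-t_2)R$ depends only on $t_4,\dots,t_k$.

Use Euler angles for $R'$ with first axis $a_4$ and last axis $a_k$. The variables $t_4$ and $t_k$ shift the two outer angles. In place of the middle angle use the coordinate $a_4\cdot R'a_k$, which depends only on $t_5,\dots,t_{k-1}$. Its value and gradient vanish at zero. For $5\le i\le j\le k-1$, its Hessian entries are
$$a_4\cdot\big(a_i\times(a_j\times a_k)\big)=\sin\alpha_i\cos\alpha_j=\cos\alpha_i\cos\alpha_j\min(\tan\alpha_i,\tan\alpha_j).$$
The matrix of pairwise minima of distinct positive numbers is positive definite. So $x$ is a fold, with hypersurface $a_4\cdot R'a_k=0$. Equivalently, the hypersurface is
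$$f=\langle p,Rb\rangle=0,\qquad\text{where }\langle u,u'\rangle=u_1u'_1+u_2u'_2 .$$

Write a twist in $Q$ as $(\omega,v)$, where $v$ is now the velocity of the point $e_1$. The equation of $Q$ is still $\omega\cdot v=0$. Along $\exp(s\ell)$, the derivatives of $p$ and $q=Rb$ at $s=0$ are
$$p'=v,\qquad p''=\omega\times v,\qquad p'''=-(\omega\cdot\omega)p',$$
$$q'=\omega\times b,\qquad q''=\omega\times q',\qquad q'''=-(\omega\cdot\omega)q'.$$
Thus $f'=v_2+\omega_2-\omega_3$. When $f'=0$, we have $f'''=3\langle p'',q'\rangle+3\langle p',q''\rangle$.

Intersect $K_x$ with the hyperplane $v_3=0$, and substitute $\omega_3=\omega_2+v_2$. The equations $\omega\cdot v=0$, $f''=0$ and $f'''=0$ become
$$\omega_1v_1+\omega_2v_2=0,\qquad v_1(\omega_2-v_2)+\omega_1(2\omega_2-v_2)=0,\qquad\omega_1(v_1\omega_2-v_2\omega_1)=0 .$$
If $\omega_1=0$, exactly one of $\omega_2,v_1,v_2$ is nonzero. This gives three projective points. If $\omega_1=1$, then
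$$v_2=v_1\omega_2,\qquad v_1(1+\omega_2^2)=0,\qquad\omega_2(2-v_1^2)=0,$$
which gives five points. A projective variety with a finite hyperplane section has dimension at most one. Hence $x$ is tame. ∎

**Lemma 3.** *For almost every design, the set*
$$Y_2=\{w\in\mathcal T:\pi^{-1}(w)\cap\partial M\text{ is infinite}\}$$
*has dimension at most one.*

*Proof.* Temporarily place a base transformation $A_0$ in front of the arm. This does not affect the conclusion. For fixed $\Theta$, the map from $(A_0,\dots,A_{m-1})$ to the frames of the first $m$ joints is a diffeomorphism of $G^m$. Consequently:

$(\ast)$ The map from $(A_0,\dots,A_{m-1})$ to the axes of any $k$ of these joints is a submersion onto $\mathcal L^k$, for every $\Theta$.

Divide $\mathcal C$ into open faces according to which joints are at which limits. Every point of $\partial M_0$ is a critical value of $EA_m^{-1}$ restricted to some face. Faces of dimension at most four have images of dimension at most four.

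On a face with $k\ge5$ free joints, the map near a configuration is a right translate of $E_x$, where $x$ lists the axes of the free joints. The configuration is critical exactly when $x\in\mathcal S_k$. By Lemma 2, the real critical tuples that are not tame folds have codimension at least $k-4$ in $\mathcal L^k$. By $(\ast)$, for almost every $(A_0,\dots,A_{m-1})$ they occur on a subset of the face of dimension at most four.

Fix such a choice, valid for all faces. Outside a semialgebraic set of dimension at most four, $\partial M_0$ is covered by countably many compact patches of hypersurfaces arising entirely from tame folds.

Stratify $\partial M_0$. Let $\Gamma\subset G\times\mathcal L$ be the semialgebraic set of pairs $(g,\ell)$ such that $g\exp(s\ell)$ stays in one stratum for all small $|s|$. We show that $\dim\Gamma\le6$.

Over a stratum of dimension at most four, $\ell$ must be tangent to the stratum. By (1), the fibres $\Gamma_g$ have dimension at most two.

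Over a five-dimensional stratum, (1) is not needed to see that every fibre has dimension at most three, since $\ell$ lies in a hyperplane. The points with $\dim\Gamma_g\ge2$ form a semialgebraic subset. Suppose that it had interior in the stratum. By Baire's theorem, an open part of it would coincide with part of one of the patches above. Since $g\exp(s\ell)=\exp(s\operatorname{Ad}_g\ell)g$, this would contradict tameness. So the subset has dimension at most four. Refine the stratification by placing its closure in lower-dimensional strata, and redefine $\Gamma$ accordingly. The fibres over five-dimensional strata now have dimension at most one. Hence $\dim\Gamma\le6$.

The map $A_m\mapsto\ell=\operatorname{Ad}_{A_m}\zeta$ is a submersion onto $\mathcal L$. Thus, for almost every $A_m$, the slice $\Gamma^\ell\subset G$ has dimension at most two.

If $w\in Y_2$, the circle $\pi^{-1}(w)A_m^{-1}$ has the form $g\exp(\mathbb R\ell)$ and contains an open arc in one stratum. That arc lies in $\Gamma^\ell$. Different goals give disjoint arcs, so $\dim Y_2\le1$. ∎

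### C. Existence of Blocked Paths

*Proof of Theorem 1.* Take a dexterous design that satisfies Lemmas 1 and 3. Since $\pi$ is open, $M_w\subset\partial M$ for every $w\in\partial W$. Hence $M_w$ is finite for $w\in\partial W\setminus Y_2$.

*A three-dimensional slice:* Apply the fibre dimension bound to the projection $(p,z)\mapsto(p_2,p_3)$. We obtain a point $p_0$ in an open ball of dexterous positions such that
$$N=(p_0+[0,T]e_1)\times S^2$$
satisfies
$$\dim(N\cap\partial W)\le2,\qquad\dim(N\cap Y_1)\le1,\qquad N\cap Y_2=\emptyset. \tag{4}$$
Choose $T$ so large that the far end of $N$ misses $W$. The near end $S_0=\{p_0\}\times S^2$ lies in $\operatorname{int}W$.

*A cycle on the boundary:* Triangulate $N$ compatibly with $W$, $\partial W$, $Y_1$ and $S_0$. Take disjoint copies of the closed tetrahedra whose interiors lie in $\operatorname{int}W$. Glue two of them along a common triangle exactly when the open triangle lies in $\operatorname{int}W$. Call the resulting complex $K$, and let $j:K\to N$ be the natural map.

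Orient the tetrahedra by $N$. The boundary of their sum consists of the unglued triangles, each of which lies over $S_0$ or over $\partial W$. These two parts have disjoint supports, so each is a cycle. Let $c$ be the part over $\partial W$, and let $Y$ be its support.

The cycle $j_*c$ is homologous to $\pm S_0$, so the Euler class of $\pi$ takes the value $\pm2$ on it. Therefore there is no continuous map
$$\sigma:Y\to G\quad\text{with}\quad\pi\circ\sigma=j. \tag{5}$$

*Two limiting frames:* Let $Y^\circ$ be the union of the open triangles of $Y$. It is dense in $Y$. By (4), the set $M_{j(y)}$ is finite for every $y\in Y$, and it is a single frame $\sigma(y)$ for $y\in Y^\circ$.

The closure of the graph of $\sigma$ in $Y\times M$ is compact and projects onto $Y$. If all its fibres were single points, it would be the graph of a continuous map as in (5). So there is a point $y^*\in Y$ at which $\sigma$ has two different limit values $g_A$ and $g_B$.

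Put $w^*=j(y^*)$. Since $M_{w^*}$ is finite, we can choose disjoint open subsets $V_A\ni g_A$ and $V_B\supset M_{w^*}\setminus\{g_A\}$ of $G$. By compactness, every sufficiently small neighbourhood $U$ of $w^*$ satisfies
$$M\cap\pi^{-1}(U)\subset V_A\cup V_B. \tag{6}$$

*The path:* Let $\Omega\subset K$ be the union of the open tetrahedra and the glued open triangles. It is dense in $K$, and $j(\Omega)\subset\operatorname{int}W$. By construction, the tetrahedra containing $y^*$ are linked through glued triangles containing $y^*$. Thus $y^*$ has an open neighbourhood $U'\subset j^{-1}(U)$ such that $U'\cap\Omega$ is path-connected.

There is a point $y_A\in U'\cap Y^\circ$ with $M_{j(y_A)}\subset V_A$. By compactness, the same inclusion holds at all nearby points, and hence at some point of $U'\cap\Omega$. Likewise, some point of $U'\cap\Omega$ has all its frames in $V_B$. Join these two points within $U'\cap\Omega$, and let $\Lambda\subset U\cap\operatorname{int}W$ be the image of the path.

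By (6), $F^{-1}(\Lambda)$ splits into two compact sets, according to whether $E(\Theta)$ lies in $V_A$ or in $V_B$. The image of each misses an endpoint of $\Lambda$. So $\Lambda$ is blocked.

By Corollary 1, every formulation on $W$ has a trap at a goal in $\operatorname{int}W$. The trap persists at all nearby goals. ∎

The same construction forces many traps on robots with several end-effectors.

**Corollary 2.** *Mount $k$ dexterous arms that satisfy Lemmas 1 and 3 on a common fixed base, ignoring collisions. Every formulation on the product of their workspaces has at least $2^k-1$ disjoint traps at some goal.*

*Proof.* Let $\mathbf w^*$ be the tuple of the goals $w^*$ constructed above. Near $\mathbf w^*$, equation (6) assigns each solution a type in $\{A,B\}^k$. For each type, there are goals arbitrarily close to $\mathbf w^*$ that have solutions of that type only.

Since $\mathcal O$ is compact, the global minimizers at $\mathbf w^*$ therefore split into $2^k$ nonempty compact sets, one for each type. Enclose them in relatively compact open sets with disjoint closures. Each of these satisfies the second inequality of (2) near $\mathbf w^*$. At a sufficiently close goal with only one type of solution, continuity of the decoder shows that the other $2^k-1$ closures contain no global minimizer. ∎

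### D. Nonredundant Arms

For six joints, traps are forced throughout the dexterous region.

**Theorem 2.** *Consider a six-joint arm without joint limits.*

1. *For every design and almost every dexterous position $p$, if all goals in $\{p\}\times S^2$ have finitely many solutions, then every formulation on $\{p\}\times S^2$ has a trap.*
2. *For almost every design, this finiteness condition holds for almost every $p$.*

*Proof.* 1) By Sard's theorem, we may assume that $p$ is a regular value of the wrist position. The configurations with wrist at $p$ then form a closed orientable surface $\Sigma$. Let $z:\Sigma\to S^2$ be the direction map.

Triangulate $S^2$ so that $z$ is trivial over each open simplex. Each inverse branch extends continuously to the closed simplex, because its cluster sets are connected and finite. This divides $\Sigma$ into cells that map homeomorphically onto simplices.

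Suppose that a persistent set $Z\subset\Sigma$ exists. Its fibres are finite, so $z|_Z$ is open. Hence $Z$ contains every open two-cell that it meets, and it meets at least one.

Take a two-cell in $Z$ and an interior point of one of its edges. Openness at this point forces the adjacent two-cell to lie in $Z$ and to map to the other side of the edge. Repeating this argument, we find a component of $\Sigma$ all of whose two-cells map with the same orientation. On that component, $z$ has nonzero degree. But $E$ provides a section of the pulled-back circle bundle, whose Euler number is $\pm2\deg z$. This is a contradiction, and Proposition 1 applies.

2) Here $\dim M\le5$, so $M=\partial M$. If a goal $w\notin Y_2$ has infinitely many solutions, then some frame in the finite set $M_w$ has an infinite fibre under $E$. That fibre contains a curve along which $dE$ has rank at most four.

The four-dimensional subspaces of $\mathbb R^6$ form a manifold of dimension eight. By (1), the five-tuples of axes of rank at most four have dimension at most $8+5\cdot2=18$, so they have codimension at least two. By $(\ast)$, for almost every design they occur on a set of configurations of dimension at most three. The frames with infinite fibres thus have dimension at most two.

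Together with Lemma 3, this shows that the goals with infinitely many solutions have dimension at most two. Their positions have measure zero in $\mathbb R^3$. ∎

## VI. Special Cases

Nominal commercial designs have intersecting or parallel axes, so they need separate treatment. All joints in this section are unlimited.

We use three sufficient conditions for persistence, each immediate from Definition 3 and compactness. A compact set $Z$ mapping onto $\mathcal G$ is persistent if $F|_Z$ is open, if all fibres $Z_w$ are connected, or if $Z$ is a finite union of persistent sets.

### A. Anthropomorphic Arms

The *seven-joint anthropomorphic arm* has a spherical shoulder, an elbow and a spherical wrist. Consecutive axes are perpendicular, there are no offsets, and the wrist point is the wrist centre. Locking its third joint so that the second and fourth axes are parallel gives the *six-joint anthropomorphic arm*. The first is the nominal geometry of the KUKA IIWA and Schunk LWA4D. The second is that of the Schunk LWA4P.

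**Proposition 2.** *For both anthropomorphic arms, the cost (3) with $Z=\mathcal C$ is trap-free on $W$. Every sufficiently close design is dexterous. Hence almost every sufficiently close design has no trap-free formulation on its workspace.*

*Proof.* The workspace is a spherical shell times $S^2$. For seven joints, restrict each of $\theta_2,\theta_4,\theta_6$ to $[0,\pi]$ or $[-\pi,0]$, measured from the straight posture. This covers $\mathcal C$ by eight compact sets.

Fix one of these sets and a goal $(p,z)\in W$, with the shoulder at the origin. The length $\|p\|$ determines the elbow angle. The shoulder rotations that carry the wrist to $p$ form a circle, or all of $\mathrm{SO}(3)$ if $p=0$. Each such rotation corresponds to a point or a circle of shoulder angles. Given these, the direction $z$ determines a point or a circle of wrist angles.

A compact space that maps onto a connected space with connected fibres is connected. So each of the eight sets has nonempty connected fibres, and $\mathcal C$ is persistent.

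For six joints, replace the restriction on $\theta_2$ by the requirement that the wrist lie in the closed front or back half of the arm plane. The admissible pairs $(\theta_1,\theta_2)$ then form a point, a circle or a torus, and the same argument applies.

Finally, take a small closed ball of positions in the interior of the shell and away from the first axis. Choose it so that the elbow-up and elbow-down forearms of the six-joint arm are not parallel. Every goal over this ball has a nonsingular solution, for both arms. By compactness and the implicit function theorem, all these goals remain reachable for nearby designs. Theorem 1 now applies. ∎

Inserting further joints preserves these nonsingular solutions. Thus the dexterous designs have nonempty interior for every $n\ge6$.

The next result shows that Theorem 2 does not extend to redundant arms.

**Proposition 3.** *There is a closed ball $O\subset\mathbb R^3$ such that every design sufficiently close to the seven-joint anthropomorphic arm has a trap-free formulation on $O\times S^2$.*

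*Proof.* Choose $O$ in the interior of the shell so that, for $p\in O$, the circle of possible elbow positions misses the first axis. Local coordinates near the solutions are then $p$, the swivel angle $\psi$ of the elbow, and two wrist angles $\alpha,\beta$.

Let $u(p,\psi)$ be the forearm direction. Since the elbow is bent, $\partial_\psi u\ne0$. Complete $u$ to an orthonormal frame $u,u_1,u_2$ with $u_1$ parallel to $\partial_\psi u$. Then $F=(p,z)$, where
$$z=\cos\beta\,u+\sin\beta\,(\cos\alpha\,u_1+\sin\alpha\,u_2).$$
This map is singular only when $\sin\alpha=\sin\beta=0$, and there its corank is one.

At such a point, the kernel is spanned by $\partial_\alpha$ and a vector $\partial_\beta+c\,\partial_\psi$. In this basis, the second derivative in the cokernel direction $u_2$ has first diagonal entry $0$ and off-diagonal entries $\pm1$. Every singularity is therefore an indefinite fold, with normal form $(x,s,t)\mapsto(x,st)$. This normal form is an open map.

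Having only regular points and indefinite folds on a compact set is preserved by $C^2$-small perturbations. Every goal in $O\times S^2$ also has a nonsingular solution, so it remains reachable. Hence $F^{-1}(O\times S^2)$ is persistent for all nearby designs. ∎

### B. The UR10

Place the origin where the first two axes meet, and take the wrist point where the last two meet. Let $h$ be the common horizontal direction of axes 2, 3 and 4, and let $u$ be the direction of axis 5. A goal $(p,z)$ is reachable exactly when there are unit vectors $h\perp e_3$ and $u$, and a vector $q$, such that
$$p=q+d_4h+d_5u,\qquad q\perp h,\qquad u\perp h,\qquad u\perp z,\qquad|a_2-a_3|\le\|q\|\le a_2+a_3 .$$
In metres, $a_2\approx0.612$, $a_3\approx0.572$, $d_4\approx0.164$ and $d_5\approx0.116$.

**Proposition 4.** *Every formulation on the workspace of the nominal UR10 has traps for an open set of goals.*

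*Proof.* The value $r=1.12$ satisfies
$$|a_2-a_3|<r-d_5,\qquad\sqrt{r^2+d_5^2}<a_2+a_3<r+d_5 .$$
Fix a horizontal $p$ with $\|p\|^2=r^2+d_4^2$. The equation $h\cdot p=d_4$ has two solutions $h_\pm$. The vectors $r_\pm=p-d_4h_\pm$ are horizontal, have length $r$, and are perpendicular to $h_\pm$.

Let $z$ move along a half great circle from $e_3$ to $-e_3$ that is never parallel to $h_+$ or $h_-$. Every solution along this path has
$$u=\epsilon\,\frac{h_\pm\times z}{\|h_\pm\times z\|},\qquad q=r_\pm-d_5u,\qquad\epsilon\in\{1,-1\}.$$
So the solutions fall into four disjoint compact branches.

For each $z$, one choice of $\epsilon$ has $u\cdot r_+\ge0$. It gives $r-d_5\le\|q\|\le\sqrt{r^2+d_5^2}$, so the path lies in $\operatorname{int}W$.

At the two endpoints, $u$ is parallel to $r_\pm$ with opposite signs. Each branch would therefore need $\|q\|=r+d_5$ at one endpoint, which is too long. Grouping the branches by the endpoint that they miss shows that the path is blocked. ∎

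Propositions 2 and 4 divide the four arms in the same way as the angle-based success rates without joint limits in [1].

### C. Arms with Two Solutions

Finally, we show that the dexterity hypothesis cannot be removed from Theorem 1.

**Proposition 5.** *There is a nonempty open set of six-joint designs whose workspaces have nonempty interior and whose goals have at most two solutions each. These arms are noncuspidal, and each has a trap-free formulation on its whole workspace.*

*Proof.* Let the first two joints sweep a point $o$ over the ring torus $T$ with radii 2 and 1, using its standard parametrization. Let axis 3 be the outward normal to $T$ at $o$. Let axes 4 and 5 also pass through $o$, with consecutive angles $\pi/4$ and $\pi/8$. The angle $\gamma$ between axes 3 and 5 satisfies
$$\cos\gamma=\cos\tfrac\pi4\cos\tfrac\pi8-\sin\tfrac\pi4\sin\tfrac\pi8\cos\theta_4,$$
so $\pi/8\le\gamma\le3\pi/8$.

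Let axis 6 be perpendicular to axis 5 and at distance $\varepsilon$ from it. Their common normal runs from $o$ to the wrist point. A goal then determines an oriented circle of radius $\varepsilon$. The point $o$ must lie on this circle, with axis 5 as its tangent.

Replace joints 3, 4 and 5 by a ball joint restricted to $\gamma<2\pi/5$, and let $\Psi$ be the resulting map to $\mathcal T$. The ball joint supplies all rotations about $o$. Joints 1, 2 and 6 supply three independent velocities of $o$, because the circle is transverse to $T$. So $\Psi$ is a local diffeomorphism.

We claim that $\Psi$ is injective for small $\varepsilon$. Let $\delta$ be the signed distance to $T$, and let $c(s)$ be a circle of radius $\varepsilon$ that meets $T$, parametrized by angle. By Taylor expansion, $\delta(c(s))/\varepsilon$ is uniformly within $O(\varepsilon)$ in $C^2$ of a function
$$a+b\cos(s-s_0),\qquad|a|,|b|\le1.$$
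Preimages of the goal correspond to zeros with slope greater than $\cos(2\pi/5)$.

Suppose that there were two such zeros along a sequence $\varepsilon\to0$. Rolle's theorem and the bound on the second derivative keep them apart. A limiting sinusoid would then have two zeros of positive slope in one period, which is impossible. This proves the claim.

Now use Euler angles for the ball joint. Up to a diffeomorphism of the source and an embedding of the target, $F$ is the map
$$(S^1)^4\times S^1\to(S^1)^4\times\mathbb R,\qquad(x,\theta_4)\mapsto(x,\cos\theta_4).$$
A smooth map on a closed manifold is stable if it has only fold singularities and its restriction to the fold set is an embedding [18, Ch. III, §4]. Stability means that every sufficiently $C^\infty$-close map differs from it only by diffeomorphisms of the source and target.

Hence all nearby designs have the same form. Each has exactly two singularity-free regions, and the closure of either maps homeomorphically onto $W$. Such a closure is a persistent set. ∎

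These arms have continuous IK functions, so the Euler class shows that they have no dexterous position.

## VII. Conclusion

For almost every dexterous serial revolute arm with an unlimited last joint, spurious local minima occur in every continuous formulation that is valid on the whole workspace. A change of variables can shrink or move the traps, and redundancy can remove them from a region, but neither eliminates them. The trap-free behaviour of anthropomorphic arms depends on their exact geometry and is lost under almost every small perturbation.

### A. Limitations

The results are qualitative. They give no lower bound on the size of a trap or on the failure rate of a particular solver. They do not apply to methods that decode discontinuously, such as enumeration of solutions or a convex relaxation followed by rounding. They also do not prevent restarts from succeeding.

Theorem 1 excludes a null set of designs, and the arms with coplanar consecutive axes studied in [1] form a null set. For those arms we obtain only the criterion, Theorem 2(1), and the cases in Section VI.

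Our positive results exclude traps in the sense of Definition 2. They do not exclude every degenerate local minimum, and they concern the cost (3), not the cost of [1].

### B. Future Work

It remains open to classify the dexterous arms that are trap-free, and in particular to decide whether each must have three consecutive concurrent axes. It would also be useful to bound the measure of trapped goals under a conditioning assumption on the cost. Finally, blocked paths depend only on the robot. Computing them offline could tell any local solver where restarts may be needed.
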